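# Cascading Bandit with Visible Clicks under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private algorithms for cascading bandits add noise to a report about the user's click. A server that must deliver the clicked item sees the click anyway. We ask what is possible when the click itself must satisfy $\epsilon$-local differential privacy (LDP) and is the only feedback. We first determine the optimal way to click privately. It is a stopping rule, and a user who could read the whole list in advance would do no better. We then show that the best list and rule can be learned without ever observing a reward. With $L$ items, lists of length $K\ge2$ and $T$ users, our algorithm has regret $\mathcal O\big((\sqrt{LT\log T}+L\log^2T)/\min\{1,\epsilon\}\big)$, with no dependence on $K$. When $L/K$ exceeds an absolute constant, a lower bound matches this up to a logarithmic factor for every $\epsilon$. Lists of length one force regret $\Omega(T^{2/3})$.

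## 1 Introduction

The multi-armed bandit models an agent that learns which action is best while acting. The cascading bandit [Kveton et al., 2015; Combes et al., 2015] adapts it to recommendation. The agent shows $K$ of $L$ items, and the user reads from the top and clicks the first item that attracts her.

Clicks reveal preferences, and Wang et al. [2021] therefore study this model under differential privacy. Their local algorithms add noise to each click indicator, but they keep exact counts of the examined items. For $K\ge2$, these counts reveal whether the first item attracted the user. One can hide the counts from a learner. It is much harder to hide the click from a platform that serves the page, plays the video or ships the product.

This suggests a different question. **If the agent sees the click, how should a user click privately, and can the agent still learn?** The randomness now has to enter the choice itself, as it does when a device selects one of several candidates sent by a server [Laro et al., 2023]. The same click must serve the user, protect her and inform the agent.

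**Technical difficulty:** A private user sometimes clicks an item she dislikes, so the reward is never observed. The best rule spreads its clicks over several items, and the chance of clicking one item depends nonlinearly on the unknown items above it. The agent cannot correct for this by counting examinations. Optimism alone also fails, because a rule that always clicks the same item can be optimal and reveals nothing.

**Our contribution:**

- We give an explicit family of sequential $\epsilon$-LDP click rules. Every $\epsilon$-LDP rule, sequential or not, is dominated by one of them, for every user and every order of the list (Theorem 1).
- For $K\ge2$, we learn the best list and rule from clicks alone with regret $\tilde{\mathcal O}(\sqrt{LT}/\min\{1,\epsilon\})$ (Theorem 3). This is the rate of an ordinary $L$-armed bandit whose users spend their whole privacy budget on reporting the reward.
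- We prove a lower bound $\Omega(\min\{T,\sqrt{LT}/\min\{1,\epsilon\}\})$ for large enough $L/K$ (Theorem 4). We also show that $K\ge2$ is necessary for $\sqrt T$ regret (Theorem 5).

## 2 Related work

**Cascading bandit.** Vial et al. [2022] show that the non-private minimax regret is $\tilde\Theta(\sqrt{LT})$. We borrow their use of variance-aware intervals and of hard instances with means $1/K$. Kaluguri and Karamchandani [2026] study cascades that stop on noisy signals. Their noise channels are fixed, and the true state of the selected item is revealed.

**Local differential privacy.** Ren et al. [2020], Chen et al. [2020] and Wang et al. [2021] privatize a report that has no effect on the reward. Their benchmark differs from ours, so their regret bounds do not apply here. Shariff and Sheffet [2018] show that actions which hide the current user's context can force linear regret against a non-private benchmark. We compare with the best private rule for the same reason. Describing an LDP mechanism by its smallest output probabilities is standard [Kairouz et al., 2016].

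**Private selection and stopping.** Permute-and-flip [McKenna and Sheldon, 2020] selects by scanning a random order, but needs the maximum score in advance. Grining et al. [2020] introduce private stopping times for the secretary problem. The closest work on stopping is Azize et al. [2026], where each value passes through its own LDP mechanism and the distributions are known. Here one budget protects the whole preference vector, only the stopping position is released, and the distributions must be learned. We know of no earlier regret bound with this feedback.

## 3 Problem formulation

### 3.1 Cascading bandit

Let $E=\{1,\dots,L\}$ and $K\le L$. User $t$ has an attraction vector $w_t\in\{0,1\}^E$.

**Assumption 1.** The variables $w_t(e)$ are independent, and $w_t(e)$ is Bernoulli with unknown mean $\bar w_e$.

We write $w_e$ for $w(e)$, and $\mathbb E_p$ for expectation when the means are $p\in[0,1]^E$. A list is a tuple $A=(a_1,\dots,a_K)$ of distinct items. Without privacy its expected reward is $f(A,p)=1-\prod_{e\in A}(1-p_e)$.

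### 3.2 Locally private clicks

Fix $\epsilon>0$ and put
$$\lambda=\exp(\epsilon),\qquad \gamma=1-1/\lambda,\qquad \phi(x)=\frac{\lambda x}{1+(\lambda-1)x}.$$
Note that $\gamma=\Theta(\min\{1,\epsilon\})$.

**Definition 1 (Click rule).** A click rule for a list $A$ maps each $w\in\{0,1\}^E$ to a distribution $q(w)$ on $\{1,\dots,K,\infty\}$, where $\infty$ means no click. It is *$\epsilon$-LDP* if $q_k(w)\le\lambda q_k(w')$ for all $k,w,w'$. It is *sequential* if $q_k(w)$ depends only on $w(a_1),\dots,w(a_k)$ for each $k\le K$.

A sequential rule is a stopping rule. On reaching position $k$, the user clicks with probability $q_k/(1-\sum_{j<k}q_j)$. Her scroll depth is then a function of her click, so it is protected too.

In round $t$, the agent uses the past to choose a list $A_t$ and an $\epsilon$-LDP rule. The user's device applies the rule to $w_t$, and the agent observes only the outcome $C_t$. The unobserved reward $r_t$ is $1$ if an attractive item is clicked and $0$ otherwise. Let $V^*(p)$ be the largest expected reward of any list and $\epsilon$-LDP rule under means $p$. The regret is
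$$R(T)=T\,V^*(\bar w)-\mathbb E\sum_{t=1}^T r_t .$$

## 4 The optimal private click rule

A *plan* is a vector $m\in\mathbb R_{\ge0}^E$ with at most $K$ nonzero entries whose sum $|m|$ lies in $[1/\lambda,1]$. It determines
$$c=(\lambda-1)m,\qquad B=1-|m|,\qquad D=\lambda|m|-1,$$
so that $B,D\ge0$ and $B+D=|c|$.

Item $e$ will receive click probability $m_e$, plus at most $c_e$ out of a common budget $B$. The user spends the budget on attractive items as she meets them. She spends it on unattractive items only after passing up capacity $D$, when the remaining items could not otherwise absorb it.

> **Algorithm 1: Budget rule.**
>
> **Input:** a plan $m$ and a list $A$ containing its support.
>
> For $k=0,\dots,K$, define
> $$S_k=\sum_{j\le k}c_{a_j}w(a_j),\qquad \bar S_k=\sum_{j\le k}c_{a_j}(1-w(a_j)),$$
> $$Y_k=\min\{S_k,B\}+(\bar S_k-D)^+ .$$
> Click position $k\ge1$ with overall probability $q_k(w)=m_{a_k}+Y_k-Y_{k-1}$.

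**Theorem 1.** *Algorithm 1 is a sequential $\epsilon$-LDP click rule. For every order of the list, it gives user $w$ the expected reward*
$$F_m(w)=\langle m,w\rangle+\min\{B,\langle c,w\rangle\}.$$
*Conversely, for every $\epsilon$-LDP rule on a list $A$, there is a plan $m$ supported on $A$ such that the rule gives each user $w$ expected reward at most $F_m(w)$.*

Thus neither reading ahead nor reordering the list can improve the reward, and
$$V^*(p)=\max_m V(m,p),\qquad\text{where } V(m,p)=\mathbb E_pF_m(w).$$
This is a concave maximization over plans on the $K$ items with the largest means. The *pair plan* on $\{i,j\}$ has $m_i=m_j=1/(1+\lambda)$.

**Lemma 1.**

*(a) $V(m,p)$ is multilinear in $p$, and $0\le\partial V/\partial p_e\le\min\{1,\lambda m_e\}$.*

*(b) For every plan $m$ and item $i$,*
$$V(m,p)\le p_i+\sum_{e\ne i}m_e\big[\lambda p_e(1-p_i)-p_i(1-p_e)\big],$$
*with equality for pair plans containing $i$. The bracket has the sign of $\phi(p_e)-p_i$.*

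*(c) If $p_i\ge\phi(p_e)$ for all $e\ne i$, then $V^*(p)=p_i$. In general, $V^*(p)\le\phi(\max_ep_e)$.*

*(d) For a set $A$ of $k\le K$ items, $V^*(p)\ge\frac{\lambda}{\lambda+k-1}f(A,p)$.*

By (d), our benchmark tends to the usual one as $\epsilon\to\infty$. For fixed $\epsilon$, the usual one can be out of reach. If all means equal $1/K$, then $f\ge1/2$, while (c) gives $V^*\le\lambda/K$.

## 5 Cascading bandit with visible clicks

### 5.1 Warm up: the first position

Call a plan *balanced* if $c_e\le\min\{B,D\}$ for all $e$. In particular, $B,D>0$. Under a balanced plan, an item $e$ in the first position is clicked with probability $m_e+c_e\bar w_e$. Since reordering costs no reward, the agent can measure any one item in the support for free.

A good plan may use $K$ items, however, and measuring one per round would introduce a dependence on $K$.

### 5.2 Improvement: light blocks

Fix a balanced plan and an order. Let $\pi_e(p)$ be the probability that $e$ is clicked under means $p$. Define the *interference* by
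$$J_e(p)=m_e+c_ep_e-\pi_e(p).$$
The agent knows this function. Given intervals $[l_e,u_e]\subseteq[0,1]$, define the *width* and *load* of a set $G$ in the support of $m$ by
$$W(G)=\sum_{e\in G}c_e(u_e-l_e),\qquad \rho(G)=\sum_{e\in G}c_e\Big(\frac{u_e}{B}+\frac{1-l_e}{D}\Big).$$
Call $G$ *light* if it is a singleton or $\rho(G)\le1/12$.

**Lemma 2.** *Let $m$ be balanced. Place a light set $G$ at the top of the list, in increasing order of $l_e$. Then:*

*(a) for $e\in G$, the function $J_e$ is nondecreasing in each coordinate;*

*(b) $\sum_{e\in G}\big(J_e(u)-J_e(l)\big)\le W(G)/12$;*

*(c) for $e\in G$ and $l\le p\le u$, we have $\pi_e(p)\le m_e+2c_eu_e$.*

So the agent can measure all of $G$ at once, using its current intervals to bracket the interference. The resulting error is a small fraction of its current uncertainty. Restarting the estimates in doubling epochs keeps these errors from accumulating.

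### 5.3 Algorithm and regret

> **Algorithm 2: Cascading-UCB with private clicks.**
>
> **Input:** $\epsilon$, $K\ge2$, $T$. Put $\iota=\log(2LT^2)$ and $\eta=1/(\lambda-1)$.
>
> For every $e$, set $[l_e,u_e]=[0,1]$ and $s_e=N_e=X_e^-=X_e^+=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $i$ and $j$ have the largest and second largest $u_e$.
>    - **(A)** If $l_i\ge\phi(u_j)$, use the rule that always clicks $i$, and skip steps 2–4.
>    - **(B)** If $l_i<\phi(u_j)\le u_i$, let $m$ be the pair plan on $\{i,j\}$.
>    - **(C)** If $u_i<\phi(u_j)$, let $m^\circ$ maximize $V(\cdot,u)$. Put $m=\tau m^\circ$, where $\tau\ge1$ is the least factor for which $m$ satisfies $D\ge\langle c,u-l\rangle/2$.
> 2. Split the support of $m$ into singleton blocks. While two blocks each have load at most $1/24$, merge them. Let $G_t$ be a block of largest width.
> 3. Show a list containing the support, with $G_t$ on top in increasing order of $l_e$. The user runs Algorithm 1. For each $e\in G_t$:
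>    - add $c_e$ to $N_e$;
>    - add $\mathbb 1\{e\text{ clicked}\}-m_e+J_e(l)$ to $X_e^-$;
>    - add $\mathbb 1\{e\text{ clicked}\}-m_e+J_e(u)$ to $X_e^+$.
> 4. For each $e$ with $N_e\ge2^{s_e}$, end its epoch:
>    - compute $\mathrm{rad}=2\sqrt{\iota N_e(\eta+2u_e)}+\iota$;
>    - set $l_e=(X_e^--\mathrm{rad})/N_e$ and $u_e=(X_e^++\mathrm{rad})/N_e$, both clipped to $[0,1]$;
>    - increase $s_e$ by one and reset $N_e,X_e^-,X_e^+$ to zero.

Case (A) yields no information, so it is used only when the intervals certify that it is optimal. The next lemma shows that optimality forces the plan in case (C) to be informative.

**Lemma 3.** *Suppose the two largest entries $u_i\ge u_j$ of $u$ satisfy $u_i<\phi(u_j)$. Then every maximizer of $V(\cdot,u)$ is balanced and satisfies*
$$\langle c,u\rangle\le(\lambda+2)B,\qquad \langle c,1-u\rangle\le3D .$$

For large $\lambda$, a light block may be a small part of the plan. In that case the budget is usually exhausted, so the reward is insensitive to the means. These two effects cancel.

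**Lemma 4.** *In cases (B) and (C), $m$ is a balanced plan and $G_t$ is light. If $l\le\bar w\le u$, then*
$$V^*(\bar w)-V(m,\bar w)\le 960\,W(G_t)/\gamma .$$

**Theorem 2.** *Algorithm 2 guarantees $\epsilon$-LDP and uses only sequential rules.*

This follows from Theorem 1, since each user releases only one click, drawn from a budget rule or a constant rule.

**Theorem 3.** *For $2\le K\le L$, $\epsilon>0$, $T\ge2$ and every $\bar w$, Algorithm 2 satisfies*
$$R(T)=\mathcal O\left(\frac{\sqrt{LT\log T}+L\log^2T}{\min\{1,\epsilon\}}\right),$$
*where the implied constant is absolute.*

## 6 Lower bounds

Both lower bounds allow arbitrary $\epsilon$-LDP rules. These may read ahead, abstain, or depend on items outside the list.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For $K\ge2$, $L\ge2^{11}K$, $\epsilon>0$ and $T\ge1$, every agent has an instance with*
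$$R(T)\ge c_0\min\Big\{T,\ \frac{\sqrt{LT}}{\min\{1,\epsilon\}}\Big\}.$$

Hiding one good item is not enough here, because the optimal plan may give it little weight. We hide many, and show that an agent who finds only a few loses reward by concentrating on them. In the range of Theorem 4, the minimax regret is now determined within a factor $\mathcal O(\log T)$, and within $\mathcal O(\sqrt{\log T})$ once $T\ge L\log^3T$.

**Theorem 5.** *For $K=1$ and $L=2$, every agent has an instance with $R(T)\ge\lambda^{-1/3}T^{2/3}/32$.*

With one slot, a user can convey information only by sometimes refusing an item she likes. With two slots, the randomization needed for the best private reward already supplies enough information.

## 7 Conclusion and future work

When clicks are visible, the optimal private user still scans the list once and stops. Her click alone lets the agent learn at a nearly optimal rate that does not depend on the list length.

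We have not optimized running time, and direct evaluation of $V$ and $J_e$ sums over $2^K$ vectors. We also leave open the remaining logarithmic factor, the minimax rate for $K$ close to $L$, and the optimal rule under $(\epsilon,\delta)$-LDP.

## References

- J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS, 2023.
- A. Azize, M. Molina, H. Richard, V. Perchet. Prophet inequalities under local differential privacy. arXiv:2606.21524, 2026.
- X. Chen, K. Zheng, Z. Zhou, Y. Yang, W. Chen, L. Wang. (Locally) differentially private combinatorial semi-bandits. ICML, 2020.
- R. Combes, S. Magureanu, A. Proutière, C. Laroche. Learning to rank: Regret lower bounds and efficient algorithms. SIGMETRICS, 2015.
- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- K. Grining, M. Klonowski, M. Sulkowska. What do our choices say about our preferences? arXiv:2005.01586, 2020.
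- P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR, 2016.
- Y. Kaluguri, N. Karamchandani. Cascading bandits with noisy observations: Algorithms and regret bounds. arXiv:2610.29381, 2026.
- B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.
- A. Laro et al. Randomized algorithms for precise measurement of differentially-private, personalized recommendations. arXiv:2308.03735, 2023.
- R. McKenna, D. Sheldon. Permute-and-flip: A new mechanism for differentially private selection. NeurIPS, 2020.
- W. Ren, X. Zhou, J. Liu, N. Shroff. Multi-armed bandits with local differential privacy. arXiv:2007.03121, 2020.
- R. Shariff, O. Sheffet. Differentially private contextual linear bandits. NeurIPS, 2018.
- S. Szarek. On the best constants in the Khinchin inequality. Studia Mathematica, 1976.
- D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.
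- K. Wang, J. Dong, B. Wang, S. Li, S. Shao. Cascading bandit under differential privacy. arXiv:2105.11126, 2021.

## Appendix A. Technical lemmas

In all proofs, $S=\langle c,w\rangle$ and $\bar S=\langle c,1-w\rangle$. Thus $S-B=D-\bar S$.

**Lemma 5** [Freedman, 1975]. *Let a martingale start at zero, have increments at most $1$ in absolute value, and have total conditional variance at most $\sigma^2$. With probability at least $1-2\exp(-\iota)$, its absolute value never exceeds $\sqrt{2\sigma^2\iota}+\iota$.*

**Lemma 6** [Szarek, 1976]. *For independent uniform signs $\varsigma_e$ and real numbers $x_e$, we have $\mathbb E|\sum_e\varsigma_ex_e|\ge(\sum_ex_e^2/2)^{1/2}$.*

**Lemma 7.** *For every $m\ge0$ with at most $K$ nonzero entries and every $b\ge0$,*
$$\Phi_p(m,b):=\langle m,p\rangle+\mathbb E_p\min\{b,(\lambda-1)\langle m,w\rangle\}-V^*(p)(|m|+b)\le0 .$$
*Equality holds if $m$ is an optimal plan and $b=1-|m|$.*

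*Proof.* If $b>(\lambda-1)|m|$, lowering $b$ to that value does not decrease $\Phi_p$. So assume $b\le(\lambda-1)|m|$. The case $m=0$ is trivial. Otherwise $m'=m/(|m|+b)$ is a plan, and $\Phi_p(m,b)=(|m|+b)\big(V(m',p)-V^*(p)\big)$. Theorem 1 gives both claims. ∎

## Appendix B. Proofs of Theorem 1 and Lemma 1

**Theorem 1.** At step $k$, either $S_k$ or $\bar S_k$ grows by $c_{a_k}$, and the other is unchanged. Hence $0\le Y_k-Y_{k-1}\le c_{a_k}$, which gives
$$m_{a_k}\le q_k(w)\le\lambda m_{a_k}.$$
Also $Y_0=0$ and $Y_K=\min\{S,B\}+(B-S)^+=B$, so $\sum_kq_k=1$. The rule is therefore well defined, sequential and $\epsilon$-LDP. The increments of $Y$ at attractive positions sum to $\min\{S,B\}$, so its reward is $F_m(w)$.

Conversely, take any $\epsilon$-LDP rule. Replacing "no click" by a click on $a_1$ preserves privacy and does not lower the reward. Index the resulting rule by items and put $m_e=\min_wq_e(w)$. Then $m\le q(w)\le\lambda m$, and summing shows that $m$ is a plan. The vector $q(w)-m$ lies between $0$ and $c$ and has sum $B$. Hence $\langle q(w),w\rangle\le F_m(w)$. ∎

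**Lemma 1.** (a) The function $F_m$ takes values in $[0,1]$. Raising $w_e$ from $0$ to $1$ increases it by an amount in $[0,\lambda m_e]$. Now use independence.

(b) The budget rule always clicks, so
$$F_m(w)-w_i=\sum_{e\ne i}q_e(w)(w_e-w_i).$$
A summand is at most $\lambda m_e$ when $(w_e,w_i)=(1,0)$. It is at most $-m_e$ when $(w_e,w_i)=(0,1)$, and is zero otherwise. A pair plan has reward $\lambda/(1+\lambda)$ when exactly one of its items is attractive, so it attains these bounds. Take expectations.

(c) The first claim follows from (b), since always clicking $i$ earns $p_i$. For the second, raise one mean to $\phi(\max_ep_e)$ and use monotonicity.

(d) The plan $m_e=1/(\lambda+k-1)$ on $A$ has $c_e=B$. It earns at least $\lambda/(\lambda+k-1)$ whenever some item of $A$ is attractive. ∎

## Appendix C. Proofs of Lemmas 2–4

**Lemma 2.** Put $h_k=(S_k-B)^+-(\bar S_k-D)^+$, so that $Y_k=S_k-h_k$. For $e=a_k$,
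$$J_e(p)=\mathbb E_p[h_k-h_{k-1}].$$

(a) By convexity, $(S_k-B)^+-(S_{k-1}-B)^+$ is nondecreasing in $w$. Likewise, $(\bar S_k-D)^+-(\bar S_{k-1}-D)^+$ is nonincreasing in $w$. So $h_k-h_{k-1}$ is nondecreasing, and its expectation is nondecreasing in $p$.

(b) The sum $\sum_{e\in G}J_e(p)$ equals $\mathbb E_ph_{|G|}$, which involves only the means in $G$. For $0\le y\le b$, $b>0$ and $x\ge0$,
$$(x+y-b)^+-(x-b)^+\le xy/b .$$
Indeed, the left side equals $y$ for $x\ge b$. On $[0,b]$ it is convex, with endpoint values $0$ and $y$.

Since $m$ is balanced, we may apply this with $y=c_e$, and with $b=B$ or $b=D$. For $e\in G$ and $l\le p\le u$, we obtain
$$\frac{\partial}{\partial p_e}\mathbb E_ph_{|G|}\le c_e\sum_{j\in G\setminus\{e\}}c_j\Big(\frac{p_j}B+\frac{1-p_j}D\Big)\le\frac{c_e}{12}.$$
Integrate along the segment from $l$ to $u$.

(c) If $l_e>1/2$, then $\pi_e\le m_e+c_e\le m_e+2c_eu_e$. Otherwise all items up to $e=a_k$ have lower bounds at most $1/2$. Their total capacity is at most $D$: use balance if $G$ is a singleton, and the bound $2D\rho(G)\le D$ if it is not. Hence $\bar S_k\le D$ always, and $J_e\ge0$. ∎

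**Lemma 3.** Let $v=V^*(u)$, and take all expectations under $u$. The pair plan and Lemma 1(b) give $v>u_i=\max_eu_e$. Since $u_i<1$, Lemma 1(c) gives $v<1$. So $0<v<1$. Let $m$ be optimal. By Lemma 7, $(m,B)$ maximizes $\Phi=\Phi_u$, with value zero.

*Step 1: balance.* Suppose $c_e>B$. Lower $m_e$ by a small $x>0$ and keep the second argument of $\Phi$ fixed. The minimum is unchanged, so $\Phi$ rises by $x(v-u_e)>0$. This is a contradiction.

Suppose $c_e>D$. Lower $m_e$ by a small $x>0$ and the second argument by $(\lambda-1)x$. This is allowed because $B\ge c_e-D>0$. If $w_e=1$, the minimum falls by $(\lambda-1)x$. If $w_e=0$, then $S\le B+D-c_e<B$, so the minimum is unchanged. Thus $\Phi$ rises by $\lambda x(v-u_e)>0$, again a contradiction.

*Step 2: the support.* Let $m_e>0$, and let $m^{-e}$ be $m$ with that entry set to zero. Use the identity
$$\min\{B,S\}=c_ew_e+\min\{B-c_ew_e,\ S-c_ew_e\}.$$
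By independence,
$$0=\Phi(m,B)=\mathbb E\,\Phi(m^{-e},B-c_ew_e)+m_e\big[\lambda u_e(1-v)-v(1-u_e)\big].$$
Since $c_e\le B$, the first term is nonpositive by Lemma 7. So the bracket is nonnegative. Together with $u_e\le v$, this gives $1-u_e\le\lambda(1-v)$.

*Step 3: the two bounds.* The one-sided derivatives of $\Phi$ in its second argument give $\Pr(S>B)\le v\le\Pr(S\ge B)$. Equivalently,
$$\Pr(S\le B)\ge1-v,\qquad\Pr(\bar S\le D)\ge v .$$
Put $\alpha=\mathbb ES/B$ and $\beta=\mathbb E\bar S/D$. Steps 1 and 2, together with $u_e\le v$, give
$$\operatorname{Var}S=\operatorname{Var}\bar S=\sum_ec_e^2u_e(1-u_e)\le\min\{\lambda(1-v)\alpha B^2,\ v\beta D^2\}.$$
If $\alpha>1$, Chebyshev's inequality yields $(\alpha-1)^2\le\lambda\alpha$, so $\alpha\le\lambda+2$. If $\beta>1$, it yields $(\beta-1)^2\le\beta$, so $\beta\le3$. ∎

**Lemma 4.** Write
$$d=u-l,\qquad W=\langle c,d\rangle,\qquad \alpha=\langle c,u\rangle/B,\qquad g=V^*(\bar w)-V(m,\bar w).$$
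The claims about balance and loads below do not use $l\le\bar w\le u$. When that condition holds, monotonicity gives
$$g\le\big[V^*(u)-V(m,u)\big]+\big[V(m,u)-V(m,l)\big].\tag{1}$$
By Lemma 1(a), the second bracket is at most $\lambda\langle m,d\rangle=W/\gamma$.

*Case (B).* Here $c_i=c_j=B=D$. So $m$ is balanced, $\alpha\le2$ and $\langle c,1-l\rangle\le2D$. Lemma 1(c) gives $V^*(u)=u_i$. Lowering $u_i$ to $\phi(u_j)$ and using Lemma 1(b) gives $V(m,u)\ge\phi(u_j)>l_i$. The first bracket in (1) is therefore at most $d_i\le2\lambda m_id_i\le2W/\gamma$.

*Case (C).* Mark the quantities of $m^\circ$ by a circle. The factor $\tau$ exists because
$$D-W/2=\tau(\lambda|m^\circ|-W^\circ/2)-1$$
has positive slope. We have $D\ge\tau D^\circ$. Hence Lemma 3 gives $c_e\le D$ and
$$\langle c,1-l\rangle\le3D+W\le5D .$$

If $\tau=1$, then $m$ is balanced, $\alpha\le\lambda+2$, and the first bracket in (1) vanishes.

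If $\tau>1$, then $D=W/2\le|c|/2\le B$. So $m$ is a balanced plan and $\alpha\le2$. Scaling increases $\langle m,w\rangle$ and $S$, so the first bracket is at most $B^\circ-B=(D-D^\circ)/\lambda\le W/2$.

*Large $\alpha$.* We have shown that $g\le3W/\gamma$ in every case. Now suppose $\alpha>8$. This happens only in case (C) with $\tau=1$, so
$$g\le\langle m,d\rangle+\Psi,\qquad\text{where }\Psi=\mathbb E_u\min\{B,S\}-\mathbb E_l\min\{B,S\}.$$
Since $\lambda\ge\alpha-2\ge\alpha/2$, we have $\langle m,d\rangle=W/(\gamma\lambda)\le2W/(\gamma\alpha)$.

If $W\ge\alpha B/2$, then $\Psi\le B\le2W/\alpha$. Otherwise $\langle c,l\rangle\ge\alpha B/2$. For any $l\le p\le u$, the variable $S-c_ew_e$ then has mean $\mu\ge3\alpha B/8\ge3B$ and variance at most $B\mu$. By Chebyshev's inequality,
$$\frac{\partial}{\partial p_e}\mathbb E_p\min\{B,S\}\le c_e\Pr\nolimits_p(S-c_ew_e<B)\le\frac{c_eB\mu}{(\mu-B)^2}\le\frac{6c_e}\alpha .$$
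So $\Psi\le6W/\alpha$ in both situations. Combining all cases,
$$g\le\frac{24\,W}{\gamma\max\{\alpha,8\}}.$$

*Counting blocks.* Every block is light, and at most one has load at most $1/24$. The total load is at most $\alpha+5$. So there are at most $1+24(\alpha+5)\le40\max\{\alpha,8\}$ blocks. Therefore $W\le40\max\{\alpha,8\}\,W(G_t)$, which proves the lemma. ∎

## Appendix D. Proof of Theorem 3

If $T<L$, then $R(T)\le T\le\sqrt{LT}$. So assume $T\ge L$, which gives $\iota=\mathcal O(\log T)$.

Let $N_{e,s}$ be the final value of $N_e$ in epoch $s$ of item $e$. Let $u_{e,s}$ and $d_{e,s}$ be the upper bound and interval length in force during that epoch. Since $c_e\le B\le1$, we have $N_{e,s}\le2^s+1$. Completed epochs have $N_{e,s}\ge2^s$, so each item completes at most $1+\log_2T$ epochs. By Lemma 2(a), $X_e^-\le X_e^+$, so $l\le u$ always.

**Step 1: the intervals are valid.** Stop the process as soon as some interval misses its mean. Fix $(e,s)$ and condition on the history at the start of that epoch. Let $M$ be the sum of $\mathbb 1\{e\text{ clicked}\}-\pi_e(\bar w)$ over the rounds of the epoch with $e\in G_t$.

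This is a martingale. By Lemma 2(c) and $m_e=\eta c_e$, its total conditional variance is at most $2^{s+1}(\eta+2u_{e,s})$. By Lemma 5, except with probability $2\exp(-\iota)$, we have $|M|\le\mathrm{rad}$ when the epoch is completed. Lemma 2(a) gives
$$X_e^-\le N_e\bar w_e+M\le X_e^+ ,$$
so the new interval contains $\bar w_e$.

By a union bound, all intervals are valid except with probability $2L(1+\log_2T)\exp(-\iota)\le1/T$. Failure contributes at most $1$ to the regret.

From now on, assume all intervals are valid. Case (A) has zero regret by Lemma 1(c). By Lemma 4, the other rounds have total regret at most $960Z/\gamma$, where
$$Z=\sum_tW(G_t)=\sum_{e,s}N_{e,s}d_{e,s}.$$
The last sum includes unfinished epochs.

**Step 2: bounding $Z$ in terms of itself.** Write $\sum'$ for a sum over completed epochs. Let $\mathrm{rad}_{e,s}$ and $b_{e,s}$ be the values of $\mathrm{rad}$ and $X_e^+-X_e^-$ at completion. We have $N_{e,0}d_{e,0}\le2$. For a completed epoch $s$, we have $N_{e,s+1}\le3N_{e,s}$, and hence
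$$N_{e,s+1}d_{e,s+1}\le3(b_{e,s}+2\,\mathrm{rad}_{e,s}).$$
Summing Lemma 2(b) over rounds gives $\sum' b_{e,s}\le Z/12$.

Next use $u_{e,s}\le\bar w_e+d_{e,s}$ and $2\sqrt{2\iota x}\le x/24+48\iota$. These give
$$\mathrm{rad}_{e,s}\le2\sqrt{\iota N_{e,s}(\eta+2\bar w_e)}+\frac{N_{e,s}d_{e,s}}{24}+49\iota .$$
Therefore
$$Z\le2L+\frac Z2+12\sum\nolimits'\sqrt{\iota N_{e,s}(\eta+2\bar w_e)}+294\,\iota L(1+\log_2T).\tag{2}$$

**Step 3: summing the variances.** Put $\bar N_e=\sum_sN_{e,s}$. The completed epochs grow geometrically, so $\sum'_s\sqrt{N_{e,s}}\le5\sqrt{\bar N_e}$. A light set has $\sum_{e\in G}c_eu_e\le B$, and $|m|+2B\le2$. Hence
$$\sum_e\bar N_e(\eta+2\bar w_e)=\sum_t\sum_{e\in G_t}(m_{t,e}+2c_{t,e}\bar w_e)\le2T .$$
By Cauchy–Schwarz, the primed sum in (2) is at most $5\sqrt{2\iota LT}$. Thus $Z=\mathcal O(\sqrt{LT\log T}+L\log^2T)$, and the theorem follows. ∎

## Appendix E. Proof of Theorem 4

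Let $\theta\in(0,1/2]$ be chosen at the end. Put
$$p=\frac1{\min\{K,\lambda+1\}},\qquad n=\min\Big\{K,\ \big\lceil\lambda\max\{2,(32\gamma/\theta)^2\}\big\rceil\Big\},\qquad\sigma=\gamma\sqrt{\lambda/n}.$$
Then $p\le1/2$ and $n\ge1/p$. Call $K\le\lambda+1$ the *short case*, in which $n=K=1/p$. Call $K>\lambda+1$ the *long case*.

Draw independent $z_e\sim\mathrm{Bernoulli}(\nu)$ with $\nu=2n/L$, and set $\bar w_e=p(1+\theta z_e)$. Let $v_k(x)$ be the optimal value with $k$ slots and $k$ items of mean $x$. Put $v_0=v_K(p)$.

In the long case, $\min\{B,S\}=(B+S-|S-B|)/2$ gives
$$V(m,p\mathbf 1)=\tfrac12-\tfrac12\,\mathbb E_{p\mathbf 1}|S-B|.\tag{3}$$
Take the uniform plan on $n$ items with $|m|=1/(1+(\lambda-1)p)$. It has $B=\mathbb ES$ and $\operatorname{Var}S\le\sigma^2$. Hence, in the long case,
$$\tfrac12-\tfrac\sigma2\le v_n(p)\le v_0\le\tfrac12 .\tag{4}$$

**Step 1: the benchmark gains order $\theta$.** Let $v=v_n(p)$ and $v'=v_n((1+\theta)p)$. Let $m$ attain $v$. Apply Lemma 1(d) with $k=\lfloor1/p\rfloor$. Since $k\le\lambda+1$ and $(1-p)^k\le(1-p)^{1/p-1}\le1/2$, we get $v\ge1/4$. We claim that $v'\ge v+\theta/32$.

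In the short case, couple $w\le w'$ coordinatewise, with means $p$ and $(1+\theta)p$. Let $\mathbf 1_e$ be the unit vector at $e$. The event $\{w=0,\ w'=\mathbf 1_e\}$ has probability
$$\theta p\,(1-(1+\theta)p)^{K-1}\ge\theta p\,(1-p)^{2(K-1)}\ge\theta p/8 .$$
The function $F_m$ is monotone and subadditive, with $F_m(0)=0$. Therefore
$$v'-v\ge\frac{\theta p}8\sum_eF_m(\mathbf 1_e)\ge\frac{\theta v}8\ge\frac\theta{32}.$$

In the long case, obtain $w$ from $w'$ by keeping each $1$ with probability $1/(1+\theta)$. Jensen's inequality gives
$$\mathbb E\min\{B,\langle c,w'\rangle/(1+\theta)\}\ge\mathbb E\min\{B,\langle c,w\rangle\}.$$
Apply Lemma 7 to $(m/(1+\theta),B)$ in the $n$-item problem with the larger means. It yields
$$v\le v'\Big(1-\frac{\theta|m|}{1+\theta}\Big).$$
Since $v\le\lambda p|m|\le|m|$, we obtain $v'-v\ge v^2\theta/(1+\theta)\ge\theta/24$. This proves the claim.

If $n=K$, then $v=v_0$. Otherwise we are in the long case with $\sigma\le\theta/32$, and (4) gives $v\ge v_0-\theta/64$. So $V^*(\bar w)\ge v_0+\theta/64$ whenever $\sum_ez_e\ge n$. By Chebyshev's inequality, this event fails with probability at most $2n/(n+1)^2\le1/2$. Since $V^*(\bar w)\ge v_0$ always,
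$$\mathbb EV^*(\bar w)\ge v_0+\theta/128 .\tag{5}$$

**Step 2: concentrating on a few items does not help.** For a plan $m$, put $y_e=p\min\{1,\lambda m_e\}$. Then $y_e\le p$ and $\sum_ey_e\le1$. Let $\Gamma=10^8$. We show that
$$V(m,\bar w)\le v_0+\frac\theta{512}+\theta\sum_ez_e\min\{y_e,\Gamma/n\}.\tag{6}$$
Let $H=\{e:y_e>\Gamma/n\}$, so that $|H|\le n/\Gamma$. By Lemma 1(a), it suffices to prove
$$V(m,p\mathbf 1)+\theta\sum_{e\in H}y_e\le v_0+\theta/512 .$$
This is clear if $H$ is empty. Otherwise $n>\Gamma/p$, so we are in the long case and $n>\Gamma\lambda$. The definition of $n$ then forces $n\le2\lambda(32\gamma/\theta)^2$, which gives $\theta\le46\sigma$.

Put $\mu=\sum_{e\in H}m_e$, and note that $\mu\ge\sum_{e\in H}y_e$. If $\mu\le1/512$, we are done. So assume $\mu>1/512$.

Under means $p\mathbf 1$, let $S'$ be an independent copy of $S$. Then $S-S'$ has the law of $\sum_ec_e\varsigma_e\zeta_e$. Here the $\varsigma_e$ are uniform signs, the $\zeta_e$ are Bernoulli with mean $\xi=2p(1-p)$, and all are independent. The triangle inequality, Lemma 6 and Cauchy–Schwarz give
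$$\mathbb E|S-B|\ge\tfrac12\mathbb E|S-S'|\ge\frac1{2\sqrt2}\,\mathbb E\frac{\sum_{e\in H}c_e\zeta_e}{\sqrt{\sum_{e\in H}\zeta_e}}\ge\frac{\xi(\lambda-1)\mu}{2\sqrt2\,\sqrt{1+\xi|H|}} .$$
We read $0/0$ as $0$. The last step conditions each summand on $\zeta_e=1$ and applies Jensen's inequality.

Now $\xi(\lambda-1)\ge\gamma/2$ and $\xi\le2/\lambda$, so $1+\xi|H|\le3n/(\Gamma\lambda)$. Hence $\mathbb E|S-B|\ge\mu\sigma\sqrt\Gamma/10=1000\mu\sigma$. By (3) and (4),
$$V(m,p\mathbf 1)+\theta\mu\le\tfrac12-454\mu\sigma\le\tfrac12-\tfrac\sigma2\le v_0 .$$
This proves (6).

**Step 3: one click carries little information.** We follow the Bessel-inequality method of Acharya et al. [2023]. Fix $z$ and an $\epsilon$-LDP rule $q$. Put $\pi_k=\mathbb E_{\bar w}q_k$ and
$$\chi=\sum_k\frac{\operatorname{Var}(q_k)}{\pi_k},$$
omitting outcomes that never occur.

Since $0\le q_k\le1$, we have $\chi\le K+1$. Privacy gives $\mathbb E[(\lambda\pi_k-q_k)(q_k-\pi_k/\lambda)]\ge0$. This says $\operatorname{Var}(q_k)\le\lambda\gamma^2\pi_k^2$, so also $\chi\le\lambda\gamma^2$. Use the first bound in the short case with $\lambda>4$, and the second otherwise. In every case,
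$$p\chi\le3\gamma^2 .$$

The standardized coordinates of $w$ are orthonormal and have mean zero. Bessel's inequality therefore gives
$$\sum_e\bar w_e(1-\bar w_e)(\partial_e\pi_k)^2\le\operatorname{Var}(q_k),$$
where $\partial_e$ is the derivative in $\bar w_e$.

If $z_e=0$, let $\pi^{+e}$ be the click law after changing $z_e$ to $1$. Then $\pi_k^{+e}-\pi_k=\theta p\,\partial_e\pi_k$. Also $\pi_k^{+e}\ge\pi_k/2$, because $\theta p/(1-p)\le1/2$. Bounding KL divergence by chi-square divergence gives
$$\sum_{e:z_e=0}\mathrm{KL}(\pi\|\pi^{+e})\le\frac{2\theta^2p^2\chi}{p(1-p)}\le12\theta^2\gamma^2 .$$

Let $P_z$ be the law of the whole interaction, and $P_{z+e}$ its law after this change. The chain rule, Pinsker's inequality and Cauchy–Schwarz yield
$$\sum_{e:z_e=0}\mathrm{TV}(P_z,P_{z+e})\le\theta\gamma\sqrt{6LT}.\tag{7}$$

**Step 4: conclusion.** Let $m_t$ be the plan that Theorem 1 assigns to the agent's rule in round $t$, and let $y_t$ be its vector from Step 2. Put
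$$\bar y_e=\frac1T\sum_t\min\{y_{t,e},\Gamma/n\}.$$
This is a function of the interaction, with $0\le\bar y_e\le\Gamma/n$ and $\sum_e\bar y_e\le1$. By (7),
$$\mathbb E\sum_ez_e\bar y_e=\frac\nu{1-\nu}\,\mathbb E_z\sum_{e:z_e=0}\mathbb E_{P_{z+e}}\bar y_e\le\frac{4n}L+4\Gamma\theta\gamma\sqrt{6T/L}.$$
Choose
$$\theta=\min\Big\{\frac12,\ \frac{\sqrt{L/(6T)}}{2048\,\Gamma\gamma}\Big\}.$$
Since $L\ge2^{11}K$, each term on the right is at most $1/512$. By (5) and (6), the regret averaged over $z$ is at least
$$T\theta\Big(\frac1{128}-\frac3{512}\Big)=\frac{T\theta}{512}.$$
Some fixed $z$ has regret at least this large. ∎

## Appendix F. Proof of Theorem 5

Let $\Delta=(\lambda T)^{-1/3}/4$. Consider the means $(\frac12+\Delta,\frac12)$ and $(\frac12,\frac12+\Delta)$, with regrets $R$ and $R'$. In both instances, it is optimal to show the better item and always click it.

Fix a rule, and let $\pi$ and $\pi'$ be its probabilities of no click in the two instances. The likelihood ratios between the two laws of $w$ are within $8\Delta$ of $1$ in both directions. Hence
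$$|\pi-\pi'|\le8\Delta\min\{\pi,\pi',1-\pi'\}.$$
The KL divergence in this round is therefore at most
$$(\pi-\pi')^2\Big(\frac1{\pi'}+\frac1{1-\pi'}\Big)\le128\Delta^2\pi .$$

Privacy gives $q_\infty(w)\ge\pi/\lambda$ for every $w$, and the shown item is attractive with probability at least $1/2$. So this round costs at least $\pi/(2\lambda)$ in the first instance. By the chain rule, the divergence between the two interactions is at most $256\lambda\Delta^2R$.

Suppose $R\le\lambda^{-1/3}T^{2/3}/32$. Then this divergence is at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$. Showing the worse item costs at least $\Delta$, so $R+R'\ge\Delta T/2$. Hence $\max\{R,R'\}\ge\lambda^{-1/3}T^{2/3}/16$. ∎
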